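# GRAPH NEURAL NETWORKS COUNT SUBSTRUCTURES ONE RELU AT A TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Message passing graph neural networks (GNNs) cannot count arbitrary substructures on all graphs. Pellizzoni, Schulz and Borgwardt showed that on an $(\ell,k)$-identifiable set of graphs they nevertheless realize every $k$-local function, using $\ell$ layers and $O(\eta^2\ell)$ parameters, where $\eta$ is the number of truncated universal covers. We give a short proof of this theorem that relies on no external result. Each node holds one number, and whenever two nodes should be separated but are not, we add one ReLU. Every such ReLU creates a new value, so fewer than $\eta$ are added in the whole network. The argument needs neither linearly independent embeddings nor a positional code for multisets. It also lowers the parameter count to $8\eta+11\ell$, which is optimal in $\eta$ up to a constant factor.

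## 1 INTRODUCTION

Message passing GNNs are at most as expressive as the Weisfeiler–Leman (WL) algorithm (Morris et al., 2019; Xu et al., 2019), and as a result they fail to count most patterns in the worst case (Chen et al., 2020). On molecular data they count well. Pellizzoni et al. (2025) explain this with their main result, Theorem 2: if the universal cover of depth $\ell$ at each node determines its ego-net of radius $k$, then a GNN whose size does not depend on the number of nodes realizes any $k$-local function.

Their proof rests on two earlier results. The first is the simulation of WL by Morris et al. (2019), which keeps distinct embeddings linearly independent. The second is the correspondence between WL colors and universal covers, which Krebs & Verbitsky (2015) derive from a reconstruction lemma for trees. Shorter simulations of WL are known (Table 1), but they share a plan with the first one. They put the embeddings in a special position, so that sums decode *all* admissible multisets, and they restore that position after every round.

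Table 1: Routes to the theorem. The counts in the two middle rows are ours, obtained by combining the cited simulations with interpolation.

| Simulation of WL | Distinct colors are represented by | Parameters |
|---|---|---|
| Morris et al. (2019), used in the original proof | linearly independent vectors | $O(\eta^2\ell)$ |
| Xu et al. (2019); Grohe (2021) | distinct powers of a large base | $O(\eta\ell)$ |
| Bravo et al. (2024) | reals independent over $\mathbb Q$ | $O(\eta+\ell)$, not with ReLU |
| This paper | distinct numbers | $8\eta+11\ell$ |

We observe that no special position is needed. Only finitely many multisets occur, and any two of them are separated by a single ReLU, whatever numbers they contain. Our contributions are as follows.

(1) We prove the theorem from first principles, with a better bound (Theorem 1). A greedy step replaces the encoding and re-encoding of colors, and a direct matching from the root replaces the reconstruction lemma.

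(2) We show that the same step gives the simulation of the dynamic program for tree patterns of Pellizzoni et al. (2025), again with a better bound (Theorem 2).

### 1.1 RELATED WORK

**Subgraph counting beyond the worst case** The notions of locality, identifiability and quite-colorfulness used below, the dynamic program of Section 4, and the original forms of our two theorems and of Corollary 1 are due to Pellizzoni et al. (2025). We cite their statements by the numbering of the review version.

**Simulating WL with GNNs** The closest earlier arguments are those in Table 1. Positional codes also appear in the proof of Theorem 5 of Pellizzoni et al. (2025). Bravo et al. (2024), simplifying Amir et al. (2023), use scalar embeddings as we do. Their network works on all graphs at once, but it requires an analytic activation. Kojelis & Lutz (2026) obtain integer weights in that setting under Schanuel's conjecture. Aamand et al. (2022) give small randomized ReLU simulations, with bounds in terms of the graph size.

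**Borrowed ideas** Interpolation by a triangular system of ReLUs (Lemma 1) is standard, see Zhang et al. (2017). The count in Lemma 2 is the one behind the theorem of Bondy (1972) that $m$ distinct sets are told apart by $m-1$ elements. Lemma 3 is the labeled form of Krebs & Verbitsky (2015, Lemma 2.6), which builds on Angluin (1980). Our proof of it adapts the usual lifting of a bisimulation to tree unravellings. What we add is the greedy construction of the layers and the observation that its cost telescopes.

## 2 PRELIMINARIES

Graphs are simple, undirected and node-labeled, and they are finite except for universal covers. Let $\mathcal G$ be a set of graphs, possibly infinite, and let $V$ be the disjoint union of their node sets. A node $v$ has label $L(v)$ and neighborhood $\mathcal N(v)$. The ego-net $\mathrm{EGO}^k_v$ is the subgraph induced by the nodes within distance $k$ of $v$, rooted at $v$. Isomorphisms, written $\simeq$, respect labels and roots. A subgraph isomorphism is an injective map that preserves labels and edges. It is induced if it also preserves non-edges.

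**Color refinement** The *profile* of a map $x$ on $V$ is the map
$$x^+(v)=\big(x(v),\{\!\{x(w):w\in\mathcal N(v)\}\!\}\big).$$
The WL colors are $\mathrm{WL}^0=L$ and $\mathrm{WL}^{t+1}=(\mathrm{WL}^t)^+$, so each color determines all earlier ones. We write $x\sim y$ if $x$ and $y$ induce the same partition of $V$. Note that $x\sim y$ implies $x^+\sim y^+$.

**Universal covers** The tree $U_v$ has the non-backtracking walks from $v$ as its nodes and the trivial walk as its root. The children of a walk are its extensions by one edge, and its label is that of its endpoint. Mapping walks to their endpoints is a bijection on every neighborhood. Let $U_v^t$ be the truncation at depth $t$, and let $\eta_t$ be the number of isomorphism types of $U^t_v$ over $v\in V$. Then $\eta_0\le\eta_1\le\cdots$. We name the labels that occur $1,\dots,\eta_0$.

**Graph neural networks** We use the architecture of Pellizzoni et al. (2025, Section A.1). The input $h^0_v$ is the one-hot encoding of $L(v)$, and
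$$h_v^t=\mathrm{mlp}_t\Big(h_v^{t-1}\,\Big\|\sum_{w\in\mathcal N(v)}h_w^{t-1}\Big),$$
where each MLP has ReLU hidden units and an affine output. All weights and biases count as parameters, including zeros. A *ramp* is a function $\rho_b(s)=\max(s-b,0)$.

## 3 GREEDY UNIVERSALITY FOR LOCAL FUNCTIONS

**Definition 1.** *A function $f:V\to\mathbb R$ is $k$-local if $\mathrm{EGO}^k_u\simeq\mathrm{EGO}^k_v$ implies $f(u)=f(v)$. The set $\mathcal G$ is $(\ell,k)$-identifiable if $U^\ell_u\simeq U^\ell_v$ implies $\mathrm{EGO}^k_u\simeq\mathrm{EGO}^k_v$.*

In this section $\ell\ge1$ and $\eta=\eta_\ell$ is finite, as the original bound $O(\eta^2\ell)$ presupposes.

**Theorem 1.** *If $\mathcal G$ is $(\ell,k)$-identifiable, then every $k$-local function $f$ is realized exactly by a GNN with $\ell$ layers and at most $8\eta+11\ell$ parameters. Only the output weights of the last layer depend on $f$.*

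Since $8\eta+11\ell\le19\eta^2\ell$, this contains Theorem 2 of Pellizzoni et al. (2025). The consequence for counting is the same.

**Corollary 1.** *With a sum readout, this GNN counts the subgraph isomorphisms, induced or not, from any given pattern of radius at most $k$ into the graphs of $\mathcal G$.*

### 3.1 ONE RAMP PER NEW VALUE

The network behind Theorem 1 is the scalar recursion
$$x_0=L,\qquad x_{t+1}(v)=x_t(v)+\sum_{w\in\mathcal N(v)}\varphi_t(x_t(w)),\qquad f(v)=\psi(x_\ell(v)).\tag{1}$$
Each $\varphi_t$ is a combination of ramps with positive coefficients, and $\psi$ is a combination of ramps with real coefficients. Section A writes (1) in the architecture of Section 2.

We build each layer starting from $\varphi_t=0$, which keeps every distinction made so far. If two nodes have the same value but different profiles, some ramp separates them. We add it with a coefficient that merges no other values. The number of values rises with each ramp and never exceeds $\eta$, so all layers draw on one budget of $\eta-\eta_0$ ramps. At the end $x_\ell(v)$ determines $U_v^\ell$, hence $f(v)$, and $\psi$ interpolates. The full proof is in Section B.1.

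The construction uses short numbers, and its size cannot be improved in terms of $\eta$.

**Proposition 1.** *(i) The values $x_t(v)$ and the parameters of the $\varphi_t$ are integers of $O(\ell\log(2+\Delta\eta))$ bits, where $\Delta$ is the maximum degree. (ii) A set of trees is $(\ell,\ell)$-identifiable, and any fixed ReLU architecture that realizes all $\ell$-local functions on it has at least $\eta$ parameters.*

## 4 GREEDY SIMULATION FOR TREE PATTERNS

Let $T$ be a labeled tree with root $r$ and height $h\ge1$, and let $T_p$ be its subtree at $p$. Color the target graphs by $c=\mathrm{WL}^l$.

**Definition 2.** *Two distinct nodes of $T$ are remote if they are neither adjacent nor siblings. A subgraph isomorphism from $T_p$ is quite-colorful if the images of remote nodes have different colors.*

The program TREE-COLSI of Pellizzoni et al. (2025) computes families $\mathcal C_{u,p}$ of color sets. If $L(u)\neq L(p)$, the family is empty. Otherwise, let $q_1,\dots,q_\delta$ be the children of $p$. The family consists of the sets $\bigcup_i(C_i\cup\{c(v_i)\})$, taken over distinct $v_1,\dots,v_\delta\in\mathcal N(u)$ and $C_i\in\mathcal C_{v_i,q_i}$ such that
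$$c(u)\notin C_i\ \text{ for all } i,\qquad c(v_i)\notin C_j\ \text{ and }\ C_i\cap C_j=\emptyset\ \text{ for all } i\ne j.\tag{2}$$
For a leaf with matching label, this gives $\{\emptyset\}$.

The state $s_j(u)$ after $j$ rounds consists of $c(u)$ and the families $\mathcal C_{u,p}$ for $p$ at depth $h-j$. Let $\zeta$ be the largest number of values taken by a profile $s_j^+$ with $j<h$. Both $\eta_l$ and $\zeta$ are finite when degrees are bounded.

**Theorem 2.** *If $\eta_l$ and $\zeta$ are finite, then a GNN with $l+h$ layers and $O(\eta_l+l+\zeta h)$ parameters simulates TREE-COLSI and decides, for each $G\in\mathcal G$, whether there is a quite-colorful subgraph isomorphism from $T$ into $G$.*

This recovers Theorems 4 and 5 of Pellizzoni et al. (2025), whose bound is $O(\eta_l^2l+\zeta h)$.

## 5 DISCUSSION AND CONCLUSIONS

The universality of GNNs for local functions follows from three elementary facts. Ramps span the functions on a finite set of reals. A partition with at most $\eta$ classes arises from fewer than $\eta$ splits. Equal multisets stay equal when a common element is removed. Like the original theorem, ours asserts that suitable weights exist and says nothing about whether training finds them. Since the construction adds one unit for each observed collision, it would be interesting to know whether it can guide the growth of a network during training.

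# A ADDITIONAL DETAILS

We count the parameters of (1) in the architecture of Section 2. Suppose an MLP must return at most two linear combinations of the same $r$ ramps, evaluated at one linear function of its $d$ inputs whose values are positive. Positive numbers pass through a ReLU unchanged, so hidden layers of widths $1$ and $r$ suffice. This takes at most $(d+1)+2r+2(r+1)=d+4r+3$ parameters.

Put $h^t=(x_t,\varphi_t(x_t))$ for $1\le t<\ell$, and $h^\ell=\psi(x_\ell)$. The number $x_t(v)$ is positive and is linear in the input of $\mathrm{mlp}_t$:

- For $t\ge2$ it is the sum of two of the $d=4$ inputs.
- For $t=1$ we have $d=2\eta_0$, and every function of a label is linear in its one-hot encoding.

One extra ramp $\rho_0$ per layer copies $x_t$ to the output. Hence, if (1) uses $R$ ramps in total, it is a GNN with $\ell$ layers and at most
$$2\eta_0+4R+11\ell\tag{3}$$
parameters.

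# B PROOFS

## B.1 SECTION 3

**Lemma 1.** *Let $S\subset\mathbb R$ be finite. (a) There are $|S|$ ramps that span all functions $S\to\mathbb R$. (b) For any two different finite multisets over $S$, one of these ramps has different sums on them.*

*Proof.* Let $S=\{s_1<\dots<s_n\}$ and $s_0=s_1-1$. The matrix $\big(\rho_{s_{j-1}}(s_i)\big)_{i,j=1}^n$ is triangular with positive diagonal, which gives (a). If all these ramps have equal sums on two multisets, then by (a) so does the indicator of each point of $S$, and the multisets are equal. ☐

**Lemma 2.** *Let $x:V\to\mathbb R$ take $n$ values and let $x^+$ take $m<\infty$ values. There is a combination $\varphi$ of at most $m-n$ ramps, with positive coefficients, such that*
$$y(v)=x(v)+\sum_{w\in\mathcal N(v)}\varphi(x(w))$$
*satisfies $y\sim x^+$.*

*Proof.* For every $\varphi$, the map $y$ is a function of $x^+$, so it takes at most $m$ values. Start with $\varphi=0$, that is, $y=x$. Each step below refines the partition induced by $y$.

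Suppose $y(u)=y(v)$ but $x^+(u)\ne x^+(v)$. Since $y$ refines $x$, we have $x(u)=x(v)$, so the two multisets of neighboring values differ. By Lemma 1(b) there is a ramp $\rho$ such that $g(z)=\sum_{w\in\mathcal N(z)}\rho(x(w))$ satisfies $g(u)\neq g(v)$.

Adding $a\rho$ to $\varphi$ turns $y$ into $y+ag$. The pair $(y,g)$ is a function of $x^+$, so it takes at most $m$ values, and two different pairs give the same $y+ag$ for at most one $a$. Let $a$ be the least positive integer that avoids these at most $\binom m2$ exceptions. Then $y+ag\sim(y,g)$, which strictly refines $y$. The number of values starts at $n$ and grows at each step, so after at most $m-n$ steps no such $u,v$ remain. ☐

**Lemma 3.** *$\mathrm{WL}^t(u)=\mathrm{WL}^t(v)$ if and only if $U^t_u\simeq U^t_v$.*

*Proof.* The endpoint map preserves labels and is bijective on neighborhoods. By induction on the round, a walk therefore has the same WL colors in the cover as its endpoint has in the graph. The color $\mathrm{WL}^t$ of the root depends only on the tree down to depth $t$. This proves the "if" part.

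Conversely, let $\mathrm{WL}^t(u)=\mathrm{WL}^t(v)$. Match the two roots and proceed downwards, so that matched nodes at depth $d$ agree in $\mathrm{WL}^{t-d}$. Let $p,q$ be matched at depth $d<t$. Their neighborhoods carry the same multiset of colors $\mathrm{WL}^{t-d-1}$. If $d>0$, their parents agree in $\mathrm{WL}^{t-d+1}$, and hence in $\mathrm{WL}^{t-d-1}$. Removing the parents leaves equal multisets, so the children of $p$ and $q$ can be matched as required. Colors determine labels, so the result is an isomorphism $U_u^t\to U_v^t$. ☐

**Theorem 1.** *If $\mathcal G$ is $(\ell,k)$-identifiable, then every $k$-local function $f$ is realized exactly by a GNN with $\ell$ layers and at most $8\eta+11\ell$ parameters. Only the output weights of the last layer depend on $f$.*

*Proof.* By Lemma 3, $\mathrm{WL}^t$ takes $\eta_t$ values. We have $x_0=\mathrm{WL}^0$. If $t<\ell$ and $x_t\sim\mathrm{WL}^t$, then Lemma 2 gives $\varphi_t$, with at most $\eta_{t+1}-\eta_t$ ramps, such that $x_{t+1}\sim x_t^+\sim\mathrm{WL}^{t+1}$. Thus $x_\ell\sim\mathrm{WL}^\ell$, at a total cost of at most $\eta-\eta_0$ ramps. By Lemma 3, identifiability and locality,
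$$x_\ell(u)=x_\ell(v)\ \Longrightarrow\ U^\ell_u\simeq U^\ell_v\ \Longrightarrow\ \mathrm{EGO}^k_u\simeq\mathrm{EGO}^k_v\ \Longrightarrow\ f(u)=f(v).$$
By Lemma 1(a), $f=\psi\circ x_\ell$ for a combination $\psi$ of $\eta$ ramps, and only its coefficients depend on $f$. Substituting $R\le2\eta-\eta_0$ in (3) gives the bound. ☐

**Corollary 1.** *With a sum readout, this GNN counts the subgraph isomorphisms, induced or not, from any given pattern of radius at most $k$ into the graphs of $\mathcal G$.*

*Proof.* Fix a pattern node $p$ within distance $k$ of all others. Let $f(v)$ count the maps in question that send $p$ to $v$. Their images lie in the induced subgraph $\mathrm{EGO}^k_v$, so $f$ is $k$-local. Summing $f$ over the nodes of a graph counts each map once. ☐

*Proof of Proposition 1.* (i) By induction on $t$, the values of $x_t$ are positive integers and the thresholds supplied by Lemma 1 are non-negative integers below $\max x_t$. Each $\varphi_t$ has at most $\eta$ ramps, with integer coefficients at most $\binom\eta2+1\le\eta^2$. Hence $\varphi_t(s)\le\eta^3s$ for $s\ge0$, and $x_t\le\eta(1+\Delta\eta^3)^t$.

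(ii) In a tree, $U_v^\ell\simeq\mathrm{EGO}_v^\ell$. So the set is $(\ell,\ell)$-identifiable, and an $\ell$-local function may take arbitrary values on $\eta$ nodes of different types. For an architecture with $N$ parameters, the outputs at these nodes define a locally Lipschitz map $\mathbb R^N\to\mathbb R^\eta$. If $N<\eta$, its image has measure zero, so it is not onto. ☐

## B.2 SECTION 4

The next lemma is the correctness argument of Pellizzoni et al. (2025), with its two directions merged.

**Lemma 4.** *$\mathcal C_{u,p}$ is the family of sets $c(\phi(T_p\setminus\{p\}))$, where $\phi$ ranges over the quite-colorful subgraph isomorphisms from $T_p$ with $\phi(p)=u$.*

*Proof.* We use induction on the height of $T_p$. Both families are empty unless $L(u)=L(p)$, so assume the labels agree. Any such $\phi$ restricts to quite-colorful subgraph isomorphisms $\phi_i$ from the $T_{q_i}$, with $v_i=\phi_i(q_i)\in\mathcal N(u)$. Given any such $\phi_i$, put $C_i=c(\phi_i(T_{q_i}\setminus\{q_i\}))$ and combine the $\phi_i$ with $p\mapsto u$. The combined map preserves labels and edges, so only the pairs of nodes that do not lie in a common $T_{q_i}$ remain to be checked.

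The pairs $p,q_i$ have adjacent, hence distinct, images. The pairs $q_i,q_j$ have distinct images exactly when the $v_i$ are distinct. All other pairs are remote, and they receive different colors exactly when (2) holds, in which case their images are distinct too. These are the conditions of the recurrence, and the resulting color set is $\bigcup_i(C_i\cup\{c(v_i)\})$. ☐

**Theorem 2.** *If $\eta_l$ and $\zeta$ are finite, then a GNN with $l+h$ layers and $O(\eta_l+l+\zeta h)$ parameters simulates TREE-COLSI and decides, for each $G\in\mathcal G$, whether there is a quite-colorful subgraph isomorphism from $T$ into $G$.*

*Proof.* Rename the values of each state $s_j$ as positive integers. For $j<h$, Lemma 2 gives a non-negative function $\chi_j$ such that
$$y_{j+1}(v)=s_j(v)+\sum_{w\in\mathcal N(v)}\chi_j(s_j(w))$$
satisfies $y_{j+1}\sim s_j^+$. The recurrence is symmetric in the neighbors, so $y_{j+1}$ determines $s_{j+1}$. Let $y_0=x_l\sim\mathrm{WL}^l$ be built as in Theorem 1, where this step did not use identifiability. It determines $s_0$, since the nodes of $T$ at depth $h$ are leaves.

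Let layer $l+j$ output $(s_j,\chi_j(s_j))$ for $j<h$, and the indicator of $\mathcal C_{u,r}\ne\emptyset$ for $j=h$. These outputs are functions of $y_j$. By Lemma 1(a) they need at most $\eta_l$ ramps for $j=0$ and at most $\zeta$ ramps for $j\ge1$. Moreover, $y_{j+1}$ is positive and linear in the input of layer $l+j+1$. If $l=0$, no layer is needed for $j=0$, because $y_1$ is already linear in the one-hot inputs. By Section A, the total is $O(\eta_l+l+\zeta h)$ parameters.

Finally, sum the indicators over the nodes of $G$ and apply $\rho_0-\rho_1$. The output is $1$ if some $\mathcal C_{u,r}$ is non-empty and $0$ otherwise. By Lemma 4, this is the required decision. ☐
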